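\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Prob}{\mathbf{P}}

\title{A Short Regret Analysis for Distribution-Free Multi-Armed Bandits
with Combinatorial Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the Distribution-Free Learning (DFL) policy of Li,
Tang and Zhou, which plays a feasible set of at most $N$ out of $K$ stochastic
arms in each of $n$ time slots. Their main theorem bounds its regret by the
smaller of two expressions, one free of the minimum gap $\Delta_{\min}$ and one
depending on it. Each is derived through a maximal inequality and two peeling
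arguments. We obtain both from a single estimate: apart from at most $K$ slots
that try a new arm, the expected number of slots losing $\delta$ or more is at
most $36N^4Kn^{1/3}/\delta^3$. The proof needs only a union bound and
Hoeffding's inequality for a fixed sample size. It recovers the original
constants, lowers the distribution-free rate from $n^{5/6}$ to $n^{7/9}$, and
also covers the policy that uses an approximation algorithm.
\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit problem, a learner repeatedly picks a set
of arms from a feasible family, sees the value of each picked arm, and collects
their sum. Paths in a network and conflict-free channel assignments are typical
families. Since a family can be exponentially large, a practical policy keeps
one weight per arm and plays the heaviest feasible set.

The DFL policy of \citet{li2013} is of this kind. Their main theorem gives it a
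distribution-free regret bound of order $n^{5/6}$ and a distribution-dependent
bound of order $n^{1/3}\ln n$. The hard part is to show that the arms of the
optimal strategy are seldom underestimated. For this purpose the original
analysis splits the sample sizes at a tuned function of the gap, peels both
ranges geometrically, and applies a maximal inequality on each piece. It is
then repeated with another tuning for the second bound.

We show that a plain union bound over the sample size is enough. It bounds the
probability that an arm is underestimated by $\varepsilon$ in slot $t$ by
$(Kt^{-2/3}\varepsilon^{-3})^2$. A probability never exceeds its own square
root, so the square may be dropped. It follows that the number of slots losing
at least $\delta$ is of order $n^{1/3}/\delta^3$, and one integration over
$\delta$ gives
\[
 \Reg(n)\le NK+\min\Bigl\{5N^{4/3}K^{1/3}n^{7/9},\
 54N^4Kn^{1/3}/\Delta_{\min}^2\Bigr\}.
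\]
The main theorem of \citet{li2013} then follows by comparing terms. Its
statement needs one qualification. For horizons $n<K/N^2$ the printed
distribution-dependent expression can be negative, so there its logarithms must
be read as their positive parts. For every other horizon we prove the theorem
exactly as printed.

Section~\ref{sec:review} describes earlier work and the ideas we borrow, and
Section~\ref{sec:formulation} fixes the model. Section~\ref{sec:policy} states
the bounds for DFL, and Section~\ref{sec:beta} those for its approximate
version. Section~\ref{sec:conclusion} contains closing remarks. The proofs are
in the Appendix.

\section{Related Work}
\label{sec:review}

For single-play bandits, \citet{auer2002} analyze UCB1 by a union bound over
sample sizes. They attribute a bad play to an underestimated optimal arm, an
overestimated played arm, or a large exploration bonus. \citet{gai2012} carry
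this division over to linear combinations of arms, and we use it as well.
\citet{chen2013} and \citet{kveton2015} sharpen the combinatorial analysis.
These works use a bonus of order $\sqrt{\ln t/m}$ after $m$ observations, which
makes every confidence interval valid with high probability. The bonus of DFL
is smaller and vanishes for large $m$, so their results do not apply to it.

DFL descends from the MOSS policy of \citet{audibert2009}, whose anytime version
is due to \citet{degenne2016}. The most streamlined analysis of MOSS known to us
is that of \citet{garivier2022}. Like them, we control the optimal arms one slot
at a time. Their argument still uses peeling and a maximal inequality, and it
aims at the distribution-free bound only. \citet{tang2015} extend the peeling
analysis to bandits with side observations. \citet{ye2025} obtain a
near-minimax bound for another combinatorial variant of MOSS, tuned to the
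horizon, under a cardinality constraint. We know of no later proof of the
theorem of \citet{li2013} itself.

The closest work in method is the note of \citet{honda2019}, which follows
\citet{honda2015}. It proves asymptotic optimality of the single-play policy
KL-UCB+ by summing over sample sizes, without peeling. Our count of the
overestimated arms is the standard one found there. For the underestimated arms,
that note bounds an expected waiting time, whereas we bound a probability in
each slot. Taking the square root of this bound gives the dependence on $\delta$
that serves both regret bounds. Finally, passing from the number of
$\delta$-suboptimal slots, for all $\delta$, to regret is the idea behind the
uniform-PAC bounds of \citet{dann2017}.

\section{Problem Formulation}
\label{sec:formulation}

There are $K\ge2$ arms. Their values $(\xi_1(t),\dots,\xi_K(t))\in[0,1]^K$ are
i.i.d.\ over the slots $t=1,2,\dots$, and arm $k$ has mean $\mu_k$. Different
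arms may be dependent within a slot. A \emph{strategy} $\bs$ is a member of a
given family $F$ of sets of at most $N\le K$ arms. Its mean reward is
$\lambda(\bs)=\sum_{k\in\bs}\mu_k$, and $\bs_1$ denotes a strategy with the
largest mean reward $\lambda_1$. In slot $t$ the policy chooses $\bs(t)\in F$
from past observations, and then sees $\xi_k(t)$ for all $k\in\bs(t)$.

For $\beta\ge1$, the \emph{loss} of slot $t$ and the \emph{$\beta$-regret} are
\[
 g(t)=\lambda_1/\beta-\lambda(\bs(t))\le N/\beta,
 \qquad
 \Reg_\beta(n)=E\sum_{t=1}^n g(t).
\]
Let $\Delta_{\beta,\min}\le N/\beta$ be the least positive value of
$\lambda_1/\beta-\lambda(\bs)$ over $\bs\in F$. We assume there is one, since
otherwise $\Reg_\beta(n)\le0$. The ordinary regret $\Reg(n)$ and gap
$\Delta_{\min}$ correspond to $\beta=1$. Table~\ref{notations} lists the
remaining symbols.

\begin{table}[ht]
\centering
\caption{Notation}
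\label{notations}
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
\hline
$m_k(t)$ & number of observations of arm $k$ before slot $t$\\
$\tilde\mu_{k,m}$ & average of the first $m$ observations of arm $k$\\
$\ln_+y$ & $\max(\ln y,0)$\\
$\ell$ & $\ln_+(n^{2/3}/K)$\\
$L$ & $\ln(nN^2/K)$\\
$L'$ & $\ln(n^{2/3}N^2/K)$\\
\hline
\end{tabular}
\end{table}

Each strategy is chosen before the values of its slot are drawn. Hence the
successive observations of arm $k$, continued by independent copies after its
last play, are i.i.d.\ with mean $\mu_k$ (the usual optional skipping argument;
see, e.g., \citealp{garivier2022}). The inequality of \citet{hoeffding1963}
therefore gives, for every fixed $m\ge1$ and $y\ge0$,
\begin{equation}
\label{hoeffding}
 \Prob\{\tilde\mu_{k,m}\ge\mu_k+y\}\le e^{-2my^2},
 \qquad
 \Prob\{\tilde\mu_{k,m}\le\mu_k-y\}\le e^{-2my^2}.
\end{equation}
We use no other concentration result.

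\section{Regret of the Distribution-free Learning Policy}
\label{sec:policy}

\subsection{The policy and its costly slots}

In slot $t$, DFL gives arm $k$ the weight
\[
 w_k(t)=\tilde\mu_{k,m_k(t)}+b(t,m_k(t)),
 \qquad
 b(t,m)=\sqrt{\frac1m\ln_+\frac{t^{2/3}}{Km}} .
\]
The formula is undefined for an arm not yet observed. As usual we give such an
arm the weight $+\infty$; any value of at least $1$ would also do. The
\emph{$\beta$-approximation DFL} policy plays any strategy satisfying
\begin{equation}
\label{policy}
 \sum_{k\in\bs(t)}w_k(t)\ \ge\ \frac1\beta\max_{\bs\in F}\sum_{k\in\bs}w_k(t),
\end{equation}
and DFL itself is the case $\beta=1$.

Call slot $t$ \emph{regular} if every arm of $\bs(t)$ has been observed before.
At most $K$ slots are not regular. For $\delta>0$, let
\[
 M(\delta)=E\bigl[\text{number of regular slots $t\le n$ with }
 g(t)\ge\delta\bigr].
\]
All of our bounds come from the next lemma.

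\begin{lemma}
\label{lemma-count}
For every $\beta\ge1$ and $\delta>0$, the $\beta$-approximation DFL policy has
\[
 M(\delta)\le\frac{A}{(\beta\delta)^3}+\frac{B}{\delta^2},
 \qquad\text{where}\quad A=24N^4Kn^{1/3},\quad B=8N^2K(1+2\ell).
\]
\end{lemma}
\noindent\emph{Proof:} Given in Appendix~\ref{app-count}.

\subsection{Regret bounds}

Integrating over $\delta$ gives first a bound that is uniform over all
distributions, and then one that improves as the gap grows.

\begin{lemma}
\label{lemma-free}
For every $n\ge1$, DFL has $\Reg(n)\le NK+5N^{4/3}K^{1/3}n^{7/9}$.
\end{lemma}

\begin{lemma}
\label{lemma-depend}
For every $n\ge1$, DFL has $\Reg(n)\le NK+54N^4Kn^{1/3}/\Delta_{\min}^2$.
\end{lemma}
\noindent\emph{Proof of both lemmas:} Given in Appendix~\ref{app-integrate}.

\medskip
From these two lemmas we deduce the main theorem.

\begin{theorem}[{\citealp[Theorem 5]{li2013}}]
\label{thm-main}
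For every $n\ge1$, DFL has
\begin{equation}
\label{main-free}
 \Reg(n)\le NK+\sqrt{Ke}\,n^{2/3}+16N^3n^{3/4}
 +\Bigl[\frac K{e^2}+(1+4\sqrt KN^2)N\Bigr]NKn^{5/6}.
\end{equation}
For every $n\ge K/N^2$, writing $\Delta=\Delta_{\min}$, it also has
\begin{equation}
\label{main-depend}
 \Reg(n)\le\frac{e^3K^3}{\Delta^5}
 +NK\biggl(1+\frac{16N^2L'}{\Delta^2}+\frac{Kn^{1/3}}{e^2}
 +\frac{8N^3KL}{\Delta^2}n^{1/3}+\frac{KN}{(1-1/e)\Delta^2}\biggr).
\end{equation}
With $L$ and $L'$ replaced by their positive parts, \eqref{main-depend} holds
for every $n\ge1$.
\end{theorem}
\noindent\emph{Proof:} Given in Appendix~\ref{app-main}.

\medskip
The original statement has no condition on $n$, but the condition cannot simply
be dropped. Take $n=1$, $N=2$, $K=8$, and let $F$ consist of four disjoint
pairs. Give the arms of one pair mean $1$ and all other arms mean $0$. Then
$\Delta=2$ and the right side of \eqref{main-depend} is below $-1000$, while the
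regret of any policy is nonnegative.

\section{Regret of the $\beta$-Approximation Policy}
\label{sec:beta}

When the heaviest strategy is hard to compute, one runs \eqref{policy} with some
$\beta>1$. Lemma~\ref{lemma-count} already covers this case, so the companion
theorem needs no further probabilistic argument.

\begin{theorem}[{\citealp[Theorem 8]{li2013}}]
\label{thm-beta}
For every $n\ge1$, the $\beta$-approximation DFL policy has
\begin{equation}
\label{beta-free}
 \Reg_\beta(n)\le\frac{NK}\beta+\sqrt{eK}\,n^{2/3}+\frac{16N^3n^{3/4}}\beta
 +\biggl(1+\frac{4\sqrt KN^2}{\beta^2}+\frac K{e^2N}\biggr)
 \frac{N^2K}\beta n^{5/6}.
\end{equation}
For every $n\ge K/N^2$, writing $\Delta=\Delta_{\beta,\min}$, it also has
\begin{equation}
\label{beta-depend}
 \Reg_\beta(n)\le\frac{e^3K^3}{\Delta^5}
 +\frac{NK}\beta\biggl(1+\frac{16N^2L'}{\Delta^2}+\frac{Kn^{1/3}}{e^2}
 +\frac{8N^3KL}{\beta^2\Delta^2}n^{1/3}+\frac{NK}{(1-1/e)\Delta^2}\biggr).
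\end{equation}
With $L$ and $L'$ replaced by their positive parts, \eqref{beta-depend} holds
for every $n\ge1$.
\end{theorem}
\noindent\emph{Proof:} Given in Appendix~\ref{app-beta}.

\section{Conclusion and Discussion}
\label{sec:conclusion}

We have derived the regret guarantees of DFL, exact and approximate, from one
count of costly slots. The union bound succeeds because of the constant in the
bonus. Substituting $b(t,m)$ into \eqref{hoeffding} produces the square of
$Km/t^{2/3}$, and this square pays for the sum over $m$.

\citet{li2013} observe that DFL outperforms the policy of \citet{gai2012} in
simulations, although only the latter had a logarithmic guarantee. Our argument
gives DFL one too. If we sum \eqref{under} below without taking the square root
and use $\sum_{t\ge1}t^{-4/3}\le4$, the first term of Lemma~\ref{lemma-count}
becomes $256N^7K^2/\delta^6$ for $\beta=1$. Each slot loses at most $N$, so
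\[
 \Reg(n)\le NK+N\,M(\Delta_{\min})
 \le NK+\frac{256N^8K^2}{\Delta_{\min}^6}
 +\frac{8N^3K(1+2\ell)}{\Delta_{\min}^2},
\]
which is $O(\ln n)$ on every fixed instance.

We have aimed at a short proof and do not claim that the exponent $7/9$ is
sharp. In particular, we do not address the $O(\sqrt n)$ bound conjectured by
\citet{li2013}.

\appendix
\section{Appendix}

We use three elementary inequalities, valid for $y>0$:
\[
 y^2\le e^y,\qquad \sum_{m\ge1}e^{-my}\le\frac1y,\qquad \ln y\le\frac ye .
\]

\subsection{Proof of Lemma \ref{lemma-count}}
\label{app-count}

\textbf{1. Three causes of a costly slot.}
In a regular slot, \eqref{policy} gives
\[
 g(t)\le\frac1\beta\sum_{k\in\bs_1}\bigl(\mu_k-w_k(t)\bigr)
 +\sum_{k\in\bs(t)}\bigl(\tilde\mu_{k,m_k(t)}-\mu_k\bigr)
 +\sum_{k\in\bs(t)}b(t,m_k(t)).
\]
Put $\varepsilon=\beta\delta/(2N)$ and $\eta=\delta/(4N)$. Each sum has at most
$N$ terms, so $g(t)\ge\delta$ forces one of the following:
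\begin{enumerate}
\item[(a)] $w_k(t)\le\mu_k-\varepsilon$ for some $k\in\bs_1$;
\item[(b)] $\tilde\mu_{k,m_k(t)}\ge\mu_k+\eta$ for some $k\in\bs(t)$;
\item[(c)] $b(t,m_k(t))\ge\eta$ for some $k\in\bs(t)$.
\end{enumerate}

\noindent\textbf{2. Counting slots of type (a).}
Fix $k$ and $t$, and let $p=\Prob\{w_k(t)\le\mu_k-\varepsilon\}$. This event
requires $m_k(t)\ge1$, so it implies
$\tilde\mu_{k,m}\le\mu_k-b(t,m)-\varepsilon$ for some $m\ge1$. By
\eqref{hoeffding} and $e^{-2mb(t,m)^2}\le(Km/t^{2/3})^2$,
\begin{equation}
\label{under}
 p\le\sum_{m\ge1}e^{-2m(b(t,m)+\varepsilon)^2}
 \le\frac{K^2}{t^{4/3}}\sum_{m\ge1}m^2e^{-2m\varepsilon^2}
 \le\frac{K^2}{t^{4/3}\varepsilon^4}\sum_{m\ge1}e^{-m\varepsilon^2}
 \le\frac{K^2}{t^{4/3}\varepsilon^6}.
\end{equation}
Hence $p\le\sqrt p\le Kt^{-2/3}\varepsilon^{-3}$. Summing over $k\in\bs_1$ and
$t\le n$, the expected number of slots of type (a) is at most
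$3NKn^{1/3}/\varepsilon^3=A/(\beta\delta)^3$.

\medskip
\noindent\textbf{3. Counting slots of types (b) and (c).}
For each pair $(k,m)$, at most one slot has $k\in\bs(t)$ and $m_k(t)=m$. By
\eqref{hoeffding}, the expected number of slots of type (b) is thus at most
$K\sum_{m\ge1}e^{-2m\eta^2}\le K/(2\eta^2)$. Type (c) requires
$1\le m_k(t)\le\ell/\eta^2$, so it occurs in at most $K\ell/\eta^2$ slots. These
two bounds add up to $B/\delta^2$. \qed

\subsection{Proof of Lemmas \ref{lemma-free} and \ref{lemma-depend}}
\label{app-integrate}

The slots that are not regular lose at most $NK/\beta$ in total, and
$M(\delta)=0$ for $\delta>N/\beta$. With Lemma~\ref{lemma-count} this gives
\begin{equation}
\label{layer}
 \Reg_\beta(n)\le\frac{NK}\beta+\int_0^{N/\beta}M(\delta)\,d\delta,
 \qquad
 M(\delta)\le\frac C{\delta^3},
 \qquad
 C=\frac A{\beta^3}+\frac{NB}\beta .
\end{equation}
We also have $M(\delta)\le n$ and $M(\delta)\le M(\Delta_{\beta,\min})$ for all
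$\delta>0$. So $M(\delta)\le C/\max(\delta,a)^3$ holds both for $a=(C/n)^{1/3}$
and for $a=\Delta_{\beta,\min}$. This function has integral $3C/(2a^2)$ over
$(0,\infty)$, whence
\begin{equation}
\label{both}
 \Reg_\beta(n)\le\frac{NK}\beta
 +\frac32\min\Bigl\{(Cn^2)^{1/3},\ \frac C{\Delta_{\beta,\min}^2}\Bigr\}.
\end{equation}
Now let $\beta=1$. Since $2\ln K>1$, we have
$1+2\ell\le\max(1,4\ln n^{1/3})\le\frac32n^{1/3}$, and so
$C\le36N^4Kn^{1/3}$. As $\frac32\cdot36^{1/3}<5$ and $\frac32\cdot36=54$, both
lemmas follow. \qed

\subsection{Proof of Theorem \ref{thm-main}}
\label{app-main}

Only a comparison of terms remains. The last term of \eqref{main-free} is at
least $5N^2Kn^{5/6}$, so Lemma~\ref{lemma-free} implies \eqref{main-free}. If
$n<K/N^2$, then $\Reg(n)\le nN\le NK$, which gives \eqref{main-depend} with
positive parts. So assume $n\ge K/N^2$, that is, $L\ge0$.

\medskip
\noindent\textbf{1. Two terms of \eqref{main-depend} already bound the regret.}
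We claim that
\[
 \Reg(n)\le NK+8N^4K^2Ln^{1/3}/\Delta^2 .
\]
If $n>64K$, then $L>4$ and $8KL>54$, so the claim follows from
Lemma~\ref{lemma-depend}. If $n\le64K$, then $n^{2/3}\le16K^{2/3}\le8K^2$. Since
$L\ge\ln(n/K)\ge1-K/n$, we get
\begin{equation}
\label{short}
 n\le K+nL\le K+8K^2Ln^{1/3},
\end{equation}
and the claim follows from $\Reg(n)\le nN$ and $\Delta\le N$.

\medskip
\noindent\textbf{2. The other terms have a nonnegative sum.}
Only the term with $L'$ can be negative. From
$L'=\frac23L-\frac13\ln(K/N^2)\ge-K/(3eN^2)$ we obtain
\begin{equation}
\label{negative}
 16N^2L'\ge-2K,
\end{equation}
so this term is at least $-2NK^2/\Delta^2$. It is offset by
$N^2K^2/((1-1/e)\Delta^2)$ if $N\ge2$, and by $e^3K^3/\Delta^5$ if $N=1$, since
then $\Delta\le1$. \qed

\subsection{Proof of Theorem \ref{thm-beta}}
\label{app-beta}

Write $x=N/\beta$, so that $\Delta\le x$ and $C=24NKx^3n^{1/3}+xB$.

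\medskip
\noindent\textbf{1. The distribution-free bound.}
We apply the AM--GM inequality $\frac32(u^2v)^{1/3}\le u+v/2$ twice, with
$u=\sqrt{12}\,xn^{3/4}$ and with $u=\sqrt{eK}\,n^{2/3}$:
\begin{align*}
 \tfrac32\bigl(24NKx^3n^{7/3}\bigr)^{1/3}&\le\sqrt{12}\,xn^{3/4}+NKxn^{5/6},\\
 \tfrac32\bigl(xBn^2\bigr)^{1/3}
 &\le\sqrt{eK}\,n^{2/3}+\tfrac4eN^2x(1+2\ell)n^{2/3}.
\end{align*}
Here $1+2\ell\le1+16\ln n^{1/12}\le7n^{1/12}$ and $\sqrt{12}+28/e<16$. As the
cube root is subadditive, \eqref{both} yields
\[
 \Reg_\beta(n)\le Kx+\sqrt{eK}\,n^{2/3}+16N^2xn^{3/4}+NKxn^{5/6},
\]
which implies \eqref{beta-free}.

\medskip
\noindent\textbf{2. The distribution-dependent bound.}
If $n<K/N^2$, then $\Reg_\beta(n)\le nx\le Kx$ gives the version with positive
parts. So assume $L\ge0$. Put $Q=NK^2x^3n^{1/3}/\Delta^2$. The terms of
\eqref{beta-depend} containing $L$ and $L'$ are $8LQ$ and
$T=16N^2KxL'/\Delta^2$.

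If $n\le64K$, then \eqref{short} gives $\Reg_\beta(n)\le nx\le Kx+8LQ$. By
\eqref{negative}, $T\ge-2K^2x/\Delta^2$. This is offset by the last term of
\eqref{beta-depend} if $N\ge2$, and by the first if $N=1$, since then
$\Delta\le x\le1$.

If $n>64K$, then $8LQ\ge32Q$. Lemma~\ref{lemma-count} at $\max(\delta,\Delta)$
gives $M(\delta)\le A/(\beta\max(\delta,\Delta))^3+B/\Delta^2$, so by
\eqref{layer},
\[
 \Reg_\beta(n)\le Kx+\frac{3A}{2\beta^3\Delta^2}+\frac{xB}{\Delta^2}
 \le Kx+18Q+\frac{xB}{\Delta^2}.
\]
Since $\ell\le\max(L',0)$, \eqref{negative} gives $16N^2\ell\le16N^2L'+2K$.
Together with $N\le K$ this shows
\[
 \frac{xB}{\Delta^2}\le T+\frac{10NK^2x}{\Delta^2}.
\]
The last fraction is at most $10Q$ if $x\ge1$, and at most $e^3K^3/\Delta^5$ if
$x\le1$. In both cases $\Reg_\beta(n)\le Kx+28Q+T+e^3K^3/\Delta^5$, which
implies \eqref{beta-depend}. \qed

\end{document}
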